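# Splitting of true components in overfitted mixtures of curves with Gaussian process priors

Claude

*Autonomous unpublished manuscript*

**Summary.** For regular mixtures whose components have dimension $d$, the posterior distribution empties superfluous components when the Dirichlet parameters are below $d/2$. We show that this protection can be lost completely when $d=\infty$. We consider a correctly specified mixture of curves observed in Gaussian white noise, with Gaussian process priors whose eigenvalues decay like $l^{-1-2s}$. Under a growth condition on the coefficients of the true curves, we find the exact first-order behaviour of the log marginal likelihood and a variational description of the posterior weights. Suppose that the prior scale is fixed and that the true curves lie in the Sobolev space of order $s$ attached to the prior. Then no component is emptied, whatever the Dirichlet parameters, and Bayes factors favour every additional component. Under Dirichlet process, Pitman–Yor and the usual mixture of finite mixtures priors, every weight tends to 0. If the curves have smoothness at least $s+\frac14$, the effective number of clusters has exact order $n^{1/(3+4s)}$. For a finite number of components, a repulsive factor $\exp(-\text{distance}^{-\nu})$ restores emptying if $\nu>2/s$ and fails to do so if $\nu<2/s$.

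*Keywords*: Bayes factor; Functional clustering; Gaussian process prior; Mixture models; Overfitting; Posterior inconsistency

## 1. Introduction

A common way to handle an unknown number of clusters is to fit a mixture with too many components and let the posterior distribution discard the surplus. Rousseau and Mengersen (2011) justified this practice. Under regularity and strong identifiability conditions, the extra weights vanish if the parameters of the Dirichlet prior are smaller than $d/2$, where $d$ is the dimension of a component parameter. Other Bayesian methods have comparable guarantees when $d$ is finite. A prior on the number of components recovers that number (Nobile, 1994; Chambaz and Rousseau, 2008; Guha *et al.*, 2021; Miller, 2023). A Dirichlet process overestimates it (Miller and Harrison, 2014), but in location mixtures its extra components have vanishing total weight (Ascolani, 2026).

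Rousseau and Mengersen were especially interested in the role of $d$, and their condition weakens as $d$ grows: duplicating a component costs prior mass in each of $d$ directions. This suggests that overfitting should be harmless when a component is a whole function. That case is common in practice, for instance when time courses are clustered with Gaussian process priors on the cluster means (Hensman *et al.*, 2015; McDowell *et al.*, 2018).

We study it in the white noise model $\mathrm dX(t)=\gamma(t)\,\mathrm dt+\mathrm dW(t)$. In the eigenbasis of the prior covariance, an observation from the component $\gamma\in\ell^2$ is a sequence of independent $\mathcal N(\gamma_l,1)$ variables. Its density with respect to pure noise is $g_\gamma(x)=\exp(\langle\gamma,x\rangle-\|\gamma\|^2/2)$. The fitted model is

$$f_\theta=\sum_{j=1}^{k}p_j\,g_{\gamma_j},\qquad k\le\infty, \tag{1}$$

and the observations $X^n=(X_1,\dots,X_n)$ are independent with density

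$$f_0=\sum_{a=1}^{k_0}w_a\,g_{\mu_a},\qquad k_0\le k,\quad k_0<\infty, \tag{2}$$

where the $w_a$ are positive and the $\mu_a\in\ell^2$ are distinct.

We find that duplication can be rewarded. The data determine the average of $m$ nearly equal curves much more precisely than their differences, and that average has its prior variance divided by $m$. Splitting a component is therefore a way of rescaling the Gaussian process. In infinite dimension the gain from a better scale is of larger order than the cost of keeping the copies close.

Theorem 1 makes this exact, for priors with polynomially decaying eigenvalues and true curves satisfying a growth condition. The posterior weights minimize an explicit function of the roughness of the true curves, and the Dirichlet parameters do not enter it. With a fixed prior scale, curves drawn from the prior lie on the edge of the region where emptying occurs: multiplying them by any constant in $(0,1)$ destroys it. For smoother curves and $k=\infty$, theorem 2 gives the polynomial rate at which the true clusters fragment. Theorem 3 identifies the strength of repulsion that prevents splitting when $k$ is finite.

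Known failures of Bayesian clustering have other causes. Cai *et al.* (2021) treat misspecified kernels, and Iwashige *et al.* (2025) treat misspecified error correlation in functional clustering. Chandra *et al.* (2023) fix the sample size and let the dimension diverge. Here the model is fixed, identifiable and correct, and $n\to\infty$. That an infinite dimensional posterior can misbehave on a natural set of prior probability 0 is familiar from Diaconis and Freedman (1986) and Freedman (1999). That the marginal likelihood selects a scale for a Gaussian prior, and adapts over a limited range of smoothness by doing so, was shown for a single curve by Szabó *et al.* (2013). Their work is the closest antecedent of our mechanism. We are not aware of an earlier result in which mixture weights play the part of that scale.

Section 2 states the results, Section 3 gives examples and Section 4 discusses their scope. The proofs are in the appendices.

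## 2. Behaviour of the weights: main results

### 2.1. Notation and assumptions

The prior is denoted by $\Pi$, and $P_0$ and $E_0$ refer to sampling from $f_0$. The marginal likelihood ratio is

$$D_n=\int\prod_{i=1}^n\frac{f_\theta(X_i)}{f_0(X_i)}\,\mathrm d\Pi(\theta).$$

A function of $\theta$ *converges under the posterior* if the posterior probability of each neighbourhood of its limit tends to 1 in $P_0$-probability.

*Assumption 1.* Prior on the curves: given a scale $\tau$, the coordinates $\gamma_{jl}$ are independent $\mathcal N(0,\tau\lambda_l)$, where $\lambda_l>0$ and $l^{1+2s}\lambda_l\to1$ for some $s>0$. The scale has a prior on a bounded interval $(0,\bar\tau]$, with support $\mathcal T\subset[0,\bar\tau]$. A point mass is allowed.

*Assumption 2.* Prior on the weights: $p$ is independent of $(\tau,\gamma)$. There is a constant $C$ such that, for every finite $m\le k$, every probability vector $(p_1^*,\dots,p_m^*)$ with positive entries and every $\varepsilon\in(0,\frac12)$,

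$$\Pi\{p_j\ge(1-\varepsilon)p_j^*\text{ for all }j\le m\}\ge(\varepsilon\min_jp_j^*)^{Cm}.$$

*Assumption 3.* Roughness of the truth: write $u_l=(\mu_{1l},\dots,\mu_{k_0l})^{\mathrm T}$. For some $b\in[1,1+2s)$ and some matrix $B$,

$$L^{-b}\sum_{l\le L}u_lu_l^{\mathrm T}/\lambda_l\longrightarrow B\qquad(L\to\infty).$$

Assumption 2 holds for all Dirichlet distributions when $k$ is finite, and for the standard priors with $k=\infty$; see Section 3.1. Assumption 3 covers three main situations.

(a) *Smooth curves.* If $\sum_ll^{2s}\mu_{al}^2<\infty$ for all $a$, Kronecker's lemma gives $b=1$ and $B=0$. This Sobolev class is the one on which the prior attains the minimax rate for a single curve (van der Vaart and van Zanten, 2008).

(b) *Curves of the same regularity as the prior.* If the $\mu_a$ are drawn independently from the prior with scales $\tau_a$, then almost surely $b=1$ and $B=\operatorname{diag}(\tau_a)$.

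(c) *Rough curves.* Coefficients of size $l^{-1/2-\beta}$ with $0<\beta<s$ correspond to $b=1+2(s-\beta)$.

Fix $L_0$ such that the $\mu_a$ are distinguished by their first $L_0$ coordinates. Let $I_a$ be the set of $j$ for which $\mu_a$ is the true curve nearest to $\gamma_j$ in those coordinates, with ties broken by index. Set

$$p(a)=\sum_{j\in I_a}p_j,\qquad v_a=\sum_{j\in I_a}\{p_j/p(a)\}^2,\qquad V(\theta)=\tau\operatorname{diag}(v_1,\dots,v_{k_0}).$$

If some $p(a)$ vanishes, we set all the $v_a$ equal to 1. Thus $v_a=1$ when one fitted component represents $\mu_a$, and $v_a=1/m$ when $m$ components share it equally.

The matrix $V(\theta)$ lies in the compact set $\mathcal V$ of matrices $\tau\operatorname{diag}(v)$ with $\tau\in\mathcal T$ and $v$ restricted as follows. If $k=\infty$, then $v\in[0,1]^{k_0}$. If $k<\infty$, then $v\in\prod_a[1/k_a,1]$ for some positive integers $k_a$ with sum $k$.

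The *extra weight* $W(p)$ is 1 minus the sum of the $k_0$ largest weights. When $p(a)\to w_a$ for all $a$, we have $W(p)\to0$ if and only if every $v_a\to1$.

Let $r_a=w_ag_{\mu_a}/f_0$ be the true classification probabilities and put $J=E_0\{r(X)r(X)^{\mathrm T}\}$. This $k_0\times k_0$ matrix is positive definite because the $g_{\mu_a}$ are linearly independent. With

$$\rho=\frac1{1+2s},\qquad N=n^\rho,\qquad c_\rho=\frac{(1-\rho)\pi}{2\sin(\pi\rho)},$$

define, for positive semidefinite $V$,

$$K(V)=\mathbb 1_{b=1}\,c_\rho\operatorname{tr}\{(J^{1/2}VJ^{1/2})^\rho\}+\frac b2\int_0^\infty\operatorname{tr}\{B(V+x^{1/\rho}J^{-1})^{-1}\}\,x^{b-1}\,\mathrm dx. \tag{3}$$

This function is lower semicontinuous. It is finite and continuous on the positive definite matrices.

### 2.2. Main result: the limit of the posterior weights

**Theorem 1.** Let assumptions 1–3 hold, with $k_0\le k\le\infty$.

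(a) In $P_0$-probability, $N^{-b}\log D_n\to-\min_{\mathcal V}K$.

(b) Under the posterior, $p(a)\to w_a$ for every $a$, and the distance from $V(\theta)$ to the set of minimizers of $K$ on $\mathcal V$ converges to 0.

For smooth curves the posterior uses every component that it is offered.

**Corollary 1.** Let assumptions 1 and 2 hold with $\min\mathcal T>0$, and suppose that $\sum_ll^{2s}\mu_{al}^2<\infty$ for all $a$.

(a) If $k$ is finite, then, for every $\delta>0$, the following event has posterior probability tending to 1. The numbers $k_a=\operatorname{card}(I_a)$ minimize

$$\operatorname{tr}[\{J^{1/2}\operatorname{diag}(1/k_a)J^{1/2}\}^\rho]$$

among positive integers with sum $k$, and $|p_j-w_a/k_a|<\delta$ for all $a$ and all $j\in I_a$.

(b) For every finite $k\ge k_0$, the log Bayes factor of $k+1$ against $k$ components, divided by $n^{1/(1+2s)}$, converges in probability to a positive constant.

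(c) If $k=\infty$, then $\max_jp_j\to0$ under the posterior.

The next corollary locates the transition between splitting and emptying.

**Corollary 2.** Let assumptions 1–3 hold with $\tau$ fixed and $k_0<k\le\infty$.

(a) If $b=1$ and $B\ge\tau I$, or if $b>1$ and $B$ is positive definite, then $W(p)\to0$ under the posterior.

(b) If $b=1$ and $B=\kappa\tau I$ with $0\le\kappa<1$, then $E_0\Pi\{W(p)<c\mid X^n\}\to0$ for some $c>0$. Under the posterior, every $v_a\to\kappa$ if $k=\infty$, and $\sum_jp_j^2\to\max(\kappa,1/k)$ if $k_0=1$.

The proofs are in Appendix A. The main idea is already visible when $k_0=1$ and $\mu_1=0$. To first order, the likelihood depends on the curves only through $\sum_jp_j\gamma_j$, whose coordinates have prior variances $\tau v\lambda_l$ with $v=\sum_jp_j^2$. About $(n\tau v)^\rho$ of these variances exceed the noise level $1/n$. The marginal likelihood pays for each of them, and in total $\log D_n\approx-c_\rho(n\tau v)^\rho$.

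Making two curves agree to order $(N/n)^{1/2}$ costs only a small multiple of $N$, provided that the constant in front of that order is large. At that distance their difference enters the likelihood through negligible terms. So lowering $v$ gives a first-order gain at no first-order cost. A Dirichlet prior contributes $O(\log n)$ and cannot compete.

### 2.3. The number of clusters

Let $z_i$ be the component to which $X_i$ is allocated, and let $\hat p_j$ be the proportion of observations with $z_i=j$. The *effective number of clusters* $k_{\mathrm{eff}}$ denotes either $1/\sum_jp_j^2$ or $1/\sum_j\hat p_j^2$; the next theorem holds for both. The second is the reciprocal of the proportion of ordered pairs of observations that share a cluster. It is insensitive to clusters of small total size, and it is a lower bound for the number of occupied components.

**Theorem 2.** Let assumptions 1 and 2 hold with $k=\infty$ and $\min\mathcal T>0$. Suppose that $\sum_{l>L}|u_l|^2=O(L^{-2\beta})$ for some $\beta\in(s,s+\frac14]$, and put $m_n=n^{2(\beta-s)/(1+2\beta)}$.

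(a) $E_0(-\log D_n)=O(n^{1/(1+2\beta)})$.

(b) $\displaystyle\lim_{M\to\infty}\limsup_nE_0\Pi(k_{\mathrm{eff}}<m_n/M\mid X^n)=0$.

(c) Suppose also that either $\beta=s+\frac14$, or the mean curve $\bar\mu=\sum_aw_a\mu_a$ satisfies $\sum_{L<l\le2L}\bar\mu_l^2\ge cL^{-2\beta}$ for some $c>0$ and all large $L$. Then

$$\lim_{M\to\infty}\limsup_nE_0\Pi(k_{\mathrm{eff}}>Mm_n\mid X^n)=0.$$

In particular, $k_{\mathrm{eff}}$ has exact order $n^{1/(3+4s)}$ whenever the true curves have smoothness at least $s+\frac14$. The exponent does not depend on $k_0$, on the separation of the true curves, or on the prior for the weights.

Part (a) shows what the spurious clusters achieve. The quantity $E_0(-\log D_n)$ is the cumulative Kullback–Leibler risk of the Bayes predictive distributions. For the model with exactly $k_0$ components it is at least of order $n^{1/(1+2s)}$, by theorem 1. The model with the wrong number of clusters therefore predicts better by a power of $n$. It uses that number as a smoothing parameter, until at $\beta=s+\frac14$ further copies become too costly to hide from the data.

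### 2.4. How much repulsion is needed

Following Petralia *et al.* (2012), we may penalize components that are close to each other. For finite $k$, let $\Delta=\min_{j\ne j'}\|\gamma_j-\gamma_{j'}\|$.

**Theorem 3.** Let assumptions 1–3 hold with $b=1$, $\tau$ fixed and $k_0<k<\infty$. Replace $\Pi$ by the prior proportional to $\exp(-\Delta^{-\nu})\,\mathrm d\Pi$, where $\nu>0$.

(a) If $\nu<2/s$, the conclusions of theorem 1 hold unchanged.

(b) If $\nu>2/s$, then $p(a)\to w_a$ under the posterior and, for some $M$,

$$E_0\Pi\{W(p)>MN^{-(s-2/\nu)}\mid X^n\}\to0.$$

## 3. Examples

### 3.1. Priors on the weights

*Dirichlet distributions.* Let $k$ be finite. The event in assumption 2 contains all vectors $(1-\varepsilon)p^*+\varepsilon q$, where $p^*$ is padded with zeros and $q$ is a probability vector with entries at least $1/(2k)$. This set has volume $(\varepsilon/2)^{k-1}/(k-1)!$, and on it any Dirichlet density is bounded below by a power of $\varepsilon$.

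*Mixtures of finite mixtures* (Miller and Harrison, 2018). Let the number of components equal $m$ with probability at least $(2m)^{-Cm}$, as it does for geometric and shifted Poisson laws. Given $m$, let the weights be $\mathcal D(\alpha,\dots,\alpha)$. The preceding argument gives the lower bound $(\varepsilon/m)^{C'm}$, which suffices because $\min_jp_j^*\le1/m$. Under the conditions of theorem 2, the posterior number of components is thus at least of order $m_n$.

*Pitman–Yor processes*, including the Dirichlet process. With concentration $\alpha$ and discount $\sigma$, the first $m$ stick breaking weights have joint density at least $c^m(1-\sum_{j\le m}p_j)^{\alpha+m\sigma-1}$. Integrating over the box $(1-\varepsilon)p_j^*\le p_j\le(1-\varepsilon/2)p_j^*$ gives assumption 2.

### 3.2. Brownian motion

A standard Brownian motion prior on $[0,1]$ has eigenfunctions $\sqrt2\sin\{(l-\frac12)\pi t\}$. Hence $\lambda_l=(l-\frac12)^{-2}$, $\tau=\pi^{-2}$ and $s=\frac12$. Let the data come from a single continuously differentiable curve $\mu$. Integration by parts gives $b=1$ and $B=2\mu(0)^2\tau$.

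If $\mu(0)=0$, for instance if the data are pure noise, the log Bayes factor of $k$ components against one is

$$\tfrac14(1-k^{-1/2})\sqrt n+o_P(\sqrt n).$$

The $k$ weights all converge to $1/k$. A Dirichlet process mixture has $k_{\mathrm{eff}}$ of order $n^{1/5}$.

For general $\mu(0)$, corollary 2 gives

$$\sum_jp_j^2\longrightarrow\min[1,\max\{2\mu(0)^2,1/k\}].$$

The apparent heterogeneity of this homogeneous sample is decided by the value of its mean curve at one point.

### 3.3. A common scale learned from the data

Give $\tau$ a uniform prior on $(0,\bar\tau]$. Let two true curves be drawn from the Gaussian process with scales $\tau_1<\tau_2\le\bar\tau$, and suppose that $k\ge1+\lceil\tau_2/\tau_1\rceil$. Then $B=\operatorname{diag}(\tau_1,\tau_2)$ belongs to $\mathcal V$, and equation (10) below shows that it is the unique minimizer of $K$. Hence $v_1/v_2\to\tau_1/\tau_2<1$, and the first cluster is split. A hyperprior on a common scale therefore does not remove the problem.

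## 4. Discussion

In finite dimension, integrating out the parameters favours the most economical representation of the true density, and with small Dirichlet parameters that representation has the fewest components. In the model studied here, the most economical representation of a smooth curve is an average of many prior draws. The same penalization that empties extra components in the first case fills them in the second.

The mixing measure remains consistent in every finite set of coordinates (Appendix A.2). What fails is the interpretation of individual components, of the partition and of the number of clusters. In practice, fitted components with nearly equal mean curves should be examined together, and a small Dirichlet parameter should not be relied on to prevent them. Theorem 3 gives a prior that does prevent them, at least when $b=1$.

The results concern Gaussian noise with known covariance and polynomially decaying prior eigenvalues. They do not cover squared exponential kernels, component-specific scales, hyperpriors on $s$, or the boundary case $\nu=2/s$. For smooth curves and $0\in\mathcal T$, theorem 1 gives only $V(\theta)\to0$, which leaves the weights undetermined. Finally, the results are first-order asymptotics and do not say at what sample size splitting becomes visible.

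## Appendix A: Proof of theorem 1

Constants $c,C>0$ may change from line to line and never depend on $n$. 'With high probability' means with $P_0$-probability tending to 1. We write $\mathbb M$ for the joint law of $(\theta,z,X^n)$ under the Bayesian model. In this appendix $T=N^b$ and $\varepsilon^2=T/n\to0$.

### A.1. Preliminary results

**Lemma 1.**

(a) If $\mathcal A$ is an event determined by the data and $\mathcal E$ is any event, then, for $x>0$,

$$P_0\{D_n\Pi(\mathcal E\mid X^n)>x\,\mathbb M(\mathcal A\cap\mathcal E)\}\le P_0(\mathcal A^{\mathrm c})+1/x.$$

(b) Let $Y_l\sim\mathcal N(0,a_l)$ be independent and put

$$\Omega=\frac12\sum_l\Big\{\log(1+na_l)+\frac{ny_l^2}{1+na_l}\Big\}.$$

If $x\ge\max(\Omega,1)$, then $n\sum_l(Y_l-y_l)^2\le4x$ with probability at least $e^{-2x}$.

*Proof.* Part (a) is Markov's inequality, since $E_0\{\mathbb 1_{\mathcal A}D_n\Pi(\mathcal E\mid X^n)\}=\mathbb M(\mathcal A\cap\mathcal E)$. This is the usual testing argument (Schwartz, 1965; Ghosal *et al.*, 2000). For part (b), $E\exp\{-n\sum_l(Y_l-y_l)^2/2\}=e^{-\Omega}$, so the probability is at least $e^{-x}-e^{-2x}\ge e^{-2x}$. ∎

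For $\eta\in(0,1)$, consider the band of frequencies $\mathcal L=\{l:\eta N<l\le N/\eta\}$. Put $t_l=n\lambda_l$ and $\Sigma_l(V)=J+t_lJVJ$. Let $\phi(\cdot\,;u,\Sigma)$ be the normal density on $\mathbb R^{k_0}$. For $S=(S_l)_{l\in\mathcal L}$ define

$$R_V(S)=\sum_{l\in\mathcal L}\log\frac{\phi(S_l;\sqrt nJu_l,J)}{\phi\{S_l;0,\Sigma_l(V)\}}.$$

With $\psi(y)=\log(1+y)-y/(1+y)\ge0$, set

$$K_\eta(V)=\frac12\int_\eta^{1/\eta}\big[\mathbb 1_{b=1}\operatorname{tr}\psi(x^{-1/\rho}J^{1/2}VJ^{1/2})+bx^{b-1}\operatorname{tr}\{B(V+x^{1/\rho}J^{-1})^{-1}\}\big]\,\mathrm dx.$$

Since $\int_0^\infty\psi(yx^{-1/\rho})\,\mathrm dx=2c_\rho y^\rho$, the continuous functions $K_\eta$ increase to $K$ as $\eta\downarrow0$.

**Lemma 2.** Suppose that $S_l=\sqrt nHu_l+\hat J^{1/2}e_l+y_l$, where the $e_l$ are independent standard normal vectors and $\sum_{\mathcal L}|y_l|^2=O_P(1)$. Suppose that $\|H-J\|+\|\hat J-J\|\le\delta$ with high probability, where $0<\delta\le1$. Then, for each $V\in\mathcal V$, with high probability

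$$\sum_{\mathcal L}|S_l|^2\le C_\eta T,\qquad|R_V(S)/T-K_\eta(V)|\le C_\eta\delta. \tag{4}$$

The constant $C_\eta$ does not depend on $\delta$ or $V$.

*Proof.* On $\mathcal L$ we have $t_l=(l/N)^{-1/\rho}\{1+o(1)\}$ uniformly. Moreover $\operatorname{card}(\mathcal L)+n\sum_{\mathcal L}|u_l|^2\le C_\eta T$, which gives the first bound.

Let $S_l^\circ=\sqrt nJu_l+J^{1/2}e_l$. With high probability $\sum|S_l-S_l^\circ|^2\le C_\eta\delta^2T$. Each term of $R_V$ is a quadratic polynomial in $(S_l,\sqrt nu_l)$ with bounded coefficients. Hence $|R_V(S)-R_V(S^\circ)|\le C_\eta\delta T$, and $R_V(S^\circ)$ has variance $O(T)$. Its mean is

$$\frac12\sum_{\mathcal L}\{\operatorname{tr}\psi(t_lJ^{1/2}VJ^{1/2})+\lambda_l^{-1}u_l^{\mathrm T}(V+J^{-1}/t_l)^{-1}u_l\}.$$

By assumption 3, the matrix-valued measures $T^{-1}\sum_l\lambda_l^{-1}u_lu_l^{\mathrm T}\delta_{l/N}$ converge weakly on $[\eta,1/\eta]$ to $Bbx^{b-1}\mathrm dx$. So the mean is $T\{K_\eta(V)+o(1)\}$. ∎

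### A.2. Upper bound

We prove that, for every closed $F\subset\mathcal V$ and every real $c_1<\min_FK$, with high probability

$$D_n\Pi\{V(\theta)\in F\mid X^n\}\le e^{-c_1T}. \tag{5}$$

Choose $c_2\in(c_1,\min_FK)$. By compactness there is an $\eta$ such that $K_\eta>c_2$ on $F$. Fix a small $\delta>0$ and cover $F$ by finitely many balls of radius $\delta$ with centres in $F$. It suffices to treat the event $\mathcal E=\{\|V(\theta)-V\|\le\delta\}$ for one centre $V$.

Let $r^L(X)$ be the vector of true classification probabilities given the first $L$ coordinates of $X$, and let $J^L=E_0\{r^L(r^L)^{\mathrm T}\}$. By martingale convergence we may fix $L\ge L_0$ with $\|J^L-J\|\le\delta/4$. Let $\bar r(\gamma)$ be the expectation of $r^L(X)$ under $g_\gamma$. It is a bounded continuous function of the first $L$ coordinates of $\gamma$, and $w_a\bar r(\mu_a)$ is column $a$ of $J^L$.

*Low frequencies.* Let $G^L$ and $G_0^L$ be the fitted and true mixing measures, projected on the first $L$ coordinates. There is a weak neighbourhood $U$ of $G_0^L$ on which

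$$\max_a|p(a)-w_a|\le\delta,\qquad\sum_a\sum_{j\in I_a}p_j|\bar r(\gamma_j)-\bar r(\mu_a)|\le\delta. \tag{6}$$

By Lévy's continuity theorem, weak convergence of Gaussian convolutions implies weak convergence of their mixing measures. So there are finitely many bounded continuous functions such that, whenever $G^L\notin U$, one of them has expectations under $f_\theta$ and $f_0$ that differ by at least a fixed amount. Hoeffding's inequality then gives data events $\mathcal A_n'$ with

$$P_0(\mathcal A_n')\to1,\qquad\mathbb M(\mathcal A_n'\cap\{G^L\notin U\})\le e^{-cn}. \tag{7}$$

This holds for any fixed $L$ and any weak neighbourhood $U$.

Put $\hat r_j=n^{-1}\sum_{i:z_i=j}r^L(X_i)$. Given $\theta$, the array $(\hat r_j)_j$ is an average of $n$ independent Hilbert space vectors of norm at most 1, and its mean is $(p_j\bar r(\gamma_j))_j$. By the bounded differences inequality it is within $\delta$ of this mean, except with probability $e^{-cn}$. When it is, and when $G^L\in U$, inequalities (6) give

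$$\Big\|\tau\sum_j\hat r_j\hat r_j^{\mathrm T}-JV(\theta)J\Big\|\le C\delta. \tag{8}$$

Here $C$ does not depend on $L$ or $\delta$.

*The band.* For $l\in\mathcal L$ and $n$ so large that $\eta N>L$, define

$$S_l=n^{-1/2}\sum_ir^L(X_i)X_{il},\qquad\hat J=n^{-1}\sum_ir^L(X_i)r^L(X_i)^{\mathrm T}.$$

Under $P_0$, condition on the true labels and on the first $L$ coordinates of the data. Then $S$ has the form in lemma 2 with $y_l=0$. Column $a$ of $H$ is $n^{-1}\sum r^L(X_i)$, summed over the observations with true label $a$. Both $H$ and $\hat J$ converge to $J^L$. Hence the event $\mathcal A_n$ on which $\mathcal A_n'$, inequalities (4) and $\|\hat J-J\|\le\delta$ all hold has high probability.

Under $\mathbb M$, condition on $p$, $\tau$, $z$ and the first $L$ coordinates of all curves and observations. The $S_l$ are then independent with exact laws

$$\mathcal N\Big(0,\ \hat J+t_l\tau\sum_j\hat r_j\hat r_j^{\mathrm T}\Big).$$

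The events $\mathcal E$, (8) and $\|\hat J-J\|\le\delta$ are determined by the conditioning. On their intersection these covariances are within $C_\eta\delta$ of $\Sigma_l(V)\ge J$. Therefore, for small $\delta$ and for $S$ satisfying (4), the conditional density of $S$ is at most

$$e^{C_\eta\delta T}\prod_{\mathcal L}\phi\{S_l;0,\Sigma_l(V)\}\le e^{-(c_2-C_\eta'\delta)T}\prod_{\mathcal L}\phi(S_l;\sqrt nJu_l,J).$$

The last product is a probability density, so

$$\mathbb M(\mathcal A_n\cap\mathcal E)\le e^{-(c_2-C_\eta'\delta)T}+2e^{-cn}.$$

Since $T=o(n)$, taking $\delta$ small and applying lemma 1(a) proves (5).

### A.3. Lower bound

Fix $\tau>0$ in $\mathcal T$ and a probability vector $p^*$ of finite length $m\le k$ with positive entries. Suppose that $\{1,\dots,m\}$ is partitioned into sets $I_a^*$ of total weight $w_a$. For $j\in I_a^*$ put $q_j=p_j^*/w_a$, and let $V=\tau\operatorname{diag}(\sum_{j\in I_a^*}q_j^2)$.

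Write $\gamma_j=\mu_a+h_j$ for $j\in I_a^*$, and $\bar h_a=\sum_{j\in I_a^*}q_jh_j$. Let $f_h$ be the resulting mixture with weights $p^*$, and define

$$\ell_n(h)=\sum_i\log\frac{f_h}{f_0}(X_i),\qquad\Lambda_h(x)=\sum_ar_a(x)\langle\bar h_a,x-\mu_a\rangle.$$

**Lemma 3.** Fix $A,\delta>0$ and a positive sequence $\zeta_n\to0$. For large $n$, uniformly over $h$ with $\max_a\|\bar h_a\|\le A\varepsilon$ and $\max_j\|h_j\|^2\le\zeta_n\varepsilon$,

$$P_0\Big\{\ell_n(h)<\sum_i\Lambda_h(X_i)-\frac n2E_0\Lambda_h^2-\delta T\Big\}\le\exp(-cT/\zeta_n^2).$$

*Proof.* For $j\in I_a^*$, put $\omega_j=q_jr_a(X)$ and $y_j=\langle h_j,X-\mu_a\rangle$. The $\omega_j$ sum to 1, and

$$f_h/f_0=\sum_j\omega_j\exp(y_j-\|h_j\|^2/2),\qquad\Lambda_h=\sum_j\omega_jy_j.$$

Let $Y=\log(f_h/f_0)-\Lambda_h$. Jensen's inequality and Hoeffding's lemma give

$$-\zeta_n\varepsilon/2\le Y\le\max_jy_j^2/2.$$

Every fixed $L^q(P_0)$ norm is therefore $O(\zeta_n\varepsilon)$ for $Y$ and $O(\varepsilon)$ for $\Lambda_h$. Also $|\Lambda_h+Y|\le\max_j|y_j|+\zeta_n\varepsilon$ has bounded exponential moments. Expanding $E_0e^{\Lambda_h+Y}=1$ and using $E_0\Lambda_h=0$, we obtain

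$$E_0Y=-\tfrac12E_0\Lambda_h^2+o(\varepsilon^2).$$

For independent non-negative variables $Y_i'$, the inequality $e^{-x}\le1-x+x^2/2$ gives

$$P\Big\{\sum(Y_i'-EY_i')\le-x\Big\}\le\exp\Big\{-x^2\Big/\Big(2\sum EY_i'^2\Big)\Big\}.$$

Apply this to $Y+\zeta_n\varepsilon/2$ with $x=\delta T/2$. ∎

Let $P$ be the orthogonal projection on the span of the $\mu_a$. Under $P_0$, the vector $r(X)$ is a function of $PX$, and $X-PX$ is independent of $PX$. Splitting each $\bar h_a$ along $P$ and $I-P$ thus splits $\Lambda_h$ into two uncorrelated terms. With $Q(h)=\sum_{a,a'}J_{aa'}\langle\bar h_a,\bar h_{a'}\rangle$, this gives

$$E_0\Lambda_h^2\le Q(h)+C\max_a\|P\bar h_a\|^2. \tag{9}$$

Fix $\delta>0$ and write $h=h'+h''$, where $h'$ is supported on $\mathcal L$ and $h''$ off it. These parts are independent under the prior given $\tau$, and $Q(h)=Q(h')+Q(h'')$.

*Off the band.* For use in Appendix C we allow a shift $h^\circ$. Each $h_j^\circ$ has first coordinate $d_no_j$ and all other coordinates 0, where the $o_j$ are fixed, $\sum_{j\in I_a^*}q_jo_j=0$ and $d_n^2=o(\varepsilon)$. For theorem 1 take $d_n=0$. Define

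$$\mathcal H''=\Big\{h'':\sum_j\|h_j''-h_j^\circ\|^2\le4\delta\varepsilon^2\Big\}.$$

Assumption 3 and summation over dyadic blocks give

$$\sum_{l\le\eta N}|u_l|^2/\lambda_l\le C\eta^bT,\qquad n\sum_{l>N/\eta}|u_l|^2\le C\eta^{1/\rho-b}T.$$

Also $\limsup_nN^{-1}\sum_{l\notin\mathcal L}\log(1+\tau t_l)\to0$ as $\eta\to0$, and the shift adds $O(1)$ to $\Omega$ in lemma 1(b). We can therefore fix $\eta$ so that $\Pi(\mathcal H''\mid\tau)\ge e^{-2\delta T}$ for large $n$.

For $h''\in\mathcal H''$ we have $\|\bar h_a''\|^2\le4\delta\varepsilon^2$. By (9), $\sum_i\Lambda_{h''}(X_i)$ has mean 0 and variance $O(T)$. Let $\mathcal H_X''$ be the part of $\mathcal H''$ on which this sum is at least $-\delta T$. By Chebyshev's inequality and Fubini's theorem, with high probability $\mathcal H_X''$ carries at least half the prior mass of $\mathcal H''$.

*On the band.* Let $Z_l$ have entries $n^{-1/2}\sum_ir_a(X_i)(X_{il}-\mu_{al})$, and put

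$$\Phi(h')=\sqrt n\sum_{l\in\mathcal L}\sum_a\bar h_{al}Z_{la}-\frac n2Q(h'),\qquad S_l=Z_l+\sqrt nJu_l.$$

Under the prior, the vectors $u_l+(\bar h_{al})_a$ are independent $\mathcal N(0,\lambda_lV)$. Gaussian integration therefore gives

$$\int e^{\Phi(h')}\,\mathrm d\Pi(h'\mid\tau)=e^{-R_V(S)}.$$

To apply lemma 2, let $\xi_i$ be independent standard normal vectors in the range of $P$, independent of the data. Then $X_i-PX_i+\xi_i$ is a white noise independent of $r(X_i)$. Consequently $Z_l=\hat J^{1/2}e_l+y_l$, where now $\hat J=n^{-1}\sum_ir(X_i)r(X_i)^{\mathrm T}\to J$. The $y_l$ are the coordinates of

$$n^{-1/2}\sum_ir_a(X_i)(PX_i-\mu_a-\xi_i).$$

These are centred normalized sums in a fixed finite dimensional space, so $\sum_l|y_l|^2=O_P(1)$. Lemma 2 gives $R_V(S)/T\to K_\eta(V)\le K(V)$. It also gives, with high probability,

$$\sup_{h'}\Phi\le\tfrac12\sum_{\mathcal L}Z_l^{\mathrm T}J^{-1}Z_l\le C_\eta T.$$

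Let $\mathcal H'=\{h':\max_j\|h_j'\|\le A\varepsilon\}$. Since $t_l$ is bounded on $\mathcal L$, a $\chi^2$ tail bound shows that its complement has prior mass at most $\exp(-c_\eta A^2T)$ for large $A$. For large $A$ it follows that, with high probability,

$$\int_{\mathcal H'}e^\Phi\,\mathrm d\Pi(h'\mid\tau)\ge e^{-\{K(V)+\delta\}T}.$$

*Combining the two parts.* Lemma 3 applies on $\mathcal H'\times\mathcal H''$. By Fubini's theorem and Markov's inequality, with high probability the set of $h$ for which its exceptional event occurs has prior mass at most $\exp\{-cT/(2\zeta_n^2)\}$. Since $\Phi\le C_\eta T$, this set contributes negligibly to the integral of $e^\Phi$.

On $\mathcal H'$ we have $\|P\bar h_a'\|=o(\varepsilon)$, because the range of $P$ is finite dimensional and $\min\mathcal L\to\infty$. So, outside the exceptional set, (9) gives $\ell_n(h)\ge\Phi(h')-C\delta T$ on $\mathcal H'\times\mathcal H_X''$. Here $C$ does not depend on $\delta$, $\eta$ or $A$. Thus, with high probability,

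$$\int_{\mathcal H'\times\mathcal H''}e^{\ell_n(h)}\,\mathrm d\Pi(h\mid\tau)\ge e^{-\{K(V)+C\delta\}T}.$$

We now integrate over $p$ and $\tau$. By assumption 2, the event that $p_j\ge(1-1/n)p_j^*$ for all $j\le m$ has prior probability at least $n^{-C}$. On it the likelihood ratio is at least $e^{\ell_n(h)}/4$. The bound just proved holds at each scale in $\mathcal T$ near $\tau$, with $\delta$ arbitrary, and $K$ is continuous at $V$. Fubini's theorem then gives $T^{-1}\log D_n\ge-K(V)-o_P(1)$.

Every element of $\mathcal V$ is a non-increasing limit of matrices $V$ of the form used here. Along such a sequence $K$ converges, by continuity of the first term in (3) and monotone convergence of the second. Hence

$$T^{-1}\log D_n\ge-\min_{\mathcal V}K-o_P(1).$$

Together with (5) for $F=\mathcal V$, this proves part (a). For part (b), take $F$ to be the complement in $\mathcal V$ of an open neighbourhood of the minimizers. Lower semicontinuity gives $\min_FK>\min_{\mathcal V}K$, so (5) applies. Finally, (7) and lemma 1(a) give $G^L\to G_0^L$ under the posterior for every $L$, and hence $p(a)\to w_a$. ∎

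### A.4. Proofs of the corollaries

In corollary 1 we have $B=0$, so $K$ is strictly increasing in each diagonal entry of $V$. If $k=\infty$, its only minimizer is 0, which gives part (c).

If $k$ is finite, the minimizers have the form $(\min\mathcal T)\operatorname{diag}(1/k_a)$ with $\sum_ak_a=k$. The minimum strictly decreases with $k$, which gives part (b). Near such a minimizer $v_a\le1/k_a+o(1)$. Since $v_a\ge1/\operatorname{card}(I_a)$ and the cardinalities sum to $k$, we must have $\operatorname{card}(I_a)=k_a$. Part (a) follows from

$$\sum_{j\in I_a}\{p_j/p(a)-1/k_a\}^2=v_a-1/k_a.$$

For corollary 2, put $A_V(x)=V+x^{1/\rho}J^{-1}$. When $b=1$, the integral form of $K$ in Section A.1 gives

$$K(V)-K(B)=\int_0^\infty\mathrm{KL}[\mathcal N\{0,A_B(x)\}\,\|\,\mathcal N\{0,A_V(x)\}]\,\mathrm dx. \tag{10}$$

So $B$ is the unique minimizer whenever $B\in\mathcal V$. The derivative of the integrand in a direction $E$ is

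$$-\tfrac12\operatorname{tr}\{A_V^{-1}EA_V^{-1}(B-V)\}.$$

If $B\ge\tau I$, this is negative along the open segment from any other $V\in\mathcal V$ to $\tau I$. If $b>1$ and $B$ is positive definite, $K$ is strictly decreasing in each diagonal entry. In both cases $\tau I$ is the unique minimizer, which proves part (a).

If $B=\kappa\tau I$ with $\kappa<1$, the derivative shows that lowering $v_1$ slightly from 1 lowers $K$. The compact set of minimizers therefore excludes $\tau I$. For $k=\infty$ we have $B\in\mathcal V$. For $k_0=1$, the function $K$ decreases up to $B$ and increases afterwards. This proves part (b). ∎

## Appendix B: Proof of theorem 2

In this appendix $T=n^{1/(1+2\beta)}$, so that $n/m_n=T^{1+2s}$ and $m_n\le T^{1/2}$. All bounds are uniform in $\tau\in\mathcal T$.

### B.1. The marginal likelihood

Let $m=\lceil m_n\rceil$ and represent each $\mu_a$ by $m$ components of weight $w_a/m$. By assumption 2, requiring the weights to be at least $1-1/n$ times these values costs $O(m\log n)=o(T)$ in log prior probability.

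Consider the $m$ curves assigned to one $\mu_a$. Write them as $\gamma_j=\bar\gamma+\delta_j$, where $\bar\gamma$ is their average. Given $\tau$, the average is independent of $(\delta_j)$ and has variances $\tau\lambda_l/m$. For $\bar\gamma$, the quantity $\Omega$ of lemma 1(b) satisfies

$$\Omega\le C\Big(T+m\sum_{l\le T}\mu_{al}^2/\lambda_l+n\sum_{l>T}\mu_{al}^2\Big)\le CT.$$

So $\|\bar\gamma-\mu_a\|^2\le CT/n$ with prior probability at least $e^{-CT}$.

We claim that the event

$$\max_j\|\delta_j\|\le1,\qquad m^{-2}\sum_{j,j'}\langle\delta_j,\delta_{j'}\rangle^2\le CT/n \tag{11}$$

also has prior probability at least $e^{-CT}$. Put $L=T/m$, so that $L\ge cT^{1/2}\ge c'm$. Let $\Pi'$ be the law of the $m$ curves when $\lambda_l$ is replaced by $\lambda_l'=\min(\lambda_l,L^{-1-2s})$. Given $\tau$,

$$\mathrm{KL}(\Pi'\|\Pi)\le\frac m2\sum_l\log(\lambda_l/\lambda_l')\le CmL=CT.$$

Centring the curves cannot increase the Frobenius norm of their Gram matrix. The $\Pi'$-expectation of the second quantity in (11) is therefore at most

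$$C\Big\{\frac1m\Big(\sum_l\lambda_l'\Big)^2+\sum_l\lambda_l'^2\Big\}\le\frac{CL^{-4s}}m\le\frac{CT^{-2s}}m\le\frac{CT}n.$$

Gaussian moment bounds give $\Pi'(\max_j\|\gamma_j\|>\frac12)\le C_qmL^{-2sq}$ for every $q\ge1$, and this tends to 0 for large $q$. Hence (11) has $\Pi'$-probability at least $\frac12$. By the data processing inequality, its prior probability is at least $\frac14\exp\{-2\mathrm{KL}(\Pi'\|\Pi)\}$. This proves the claim.

On these two events put $e=\mu_a-\bar\gamma$, so that $\|e\|\le1$ for large $n$. Let $\xi$ be a white noise. Then

$$\mathrm{KL}\Big(g_{\mu_a}\,\Big\|\,\frac1m\sum_jg_{\gamma_j}\Big)=\frac{\|e\|^2}2-E\log R,\qquad R=\frac1m\sum_j\exp\Big(\langle\delta_j,\xi+e\rangle-\frac{\|\delta_j\|^2}2\Big).$$

Since $\sum_j\delta_j=0$, Jensen's inequality gives $R\ge e^{-1/2}$ and $ER\ge1$. On this range $-\log R\le1-R+C(R-1)^2$, so $-E\log R\le C(ER^2-1)$. Now

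$$ER^2=m^{-2}\sum_{j,j'}\exp(x_{jj'}),\qquad x_{jj'}=\langle\delta_j+\delta_{j'},e\rangle+\langle\delta_j,\delta_{j'}\rangle.$$

The $x_{jj'}$ sum to 0 and are bounded by 3 in absolute value. Hence $ER^2-1\le Cm^{-2}\sum x_{jj'}^2\le CT/n$.

Impose these events for every $a$. By convexity, the mixture with weights $w_a/m$ is then within Kullback–Leibler divergence $CT/n$ of $f_0$. Restricting the integral $D_n$ to these events and applying Jensen's inequality proves part (a).

Since $E_0\log^+D_n\le E_0D_n=1$, Markov's inequality gives $P_0(D_n<e^{-AT})\le C/A$. By lemma 1(a), parts (b) and (c) reduce to the following statement about the event $\mathcal E$ concerned: for each $A\ge1$ there are an $M$ and data events $\mathcal A_n$ such that

$$P_0(\mathcal A_n)\to1,\qquad\mathbb M(\mathcal A_n\cap\mathcal E)\le2e^{-2AT}. \tag{12}$$

For each fixed $x>0$, the bounded differences inequality gives

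$$\mathbb M(\|\hat p-p\|_2>xm_n^{-1/2})\le\exp(-cx^2T^{1+2s})$$

for large $n$. Thus $m_n^{1/2}\|\hat p-p\|_2\to0$ under the posterior, and it suffices to study $\sigma=\sum_j\hat p_j^2$.

### B.2. Too few clusters

Put $Y_l=n^{-1/2}\sum_iX_{il}$. Under $\mathbb M$, given $(z,\tau)$, the $Y_l$ are independent $\mathcal N(0,1+n\tau\lambda_l\sigma)$. Under $P_0$, given the true labels, they are independent with variance 1 and means $\sqrt n\sum_a\hat w_a\mu_{al}$, where the $\hat w_a$ are the label frequencies.

Take $L=\lceil4AT\rceil$. Since $n\sum_{l>L}|u_l|^2\le CT$, the event

$$\mathcal A_n=\Big\{\sum_{L<l\le2L}Y_l^2\le C_0L\Big\}$$

has high probability for a suitable $C_0$. If $\sigma>M/m_n$, the variances under $\mathbb M$ on this block are at least $cM(T/L)^{1+2s}$. This exceeds $10C_0$ for large $M$. The conditional probability of $\mathcal A_n$ is then at most $P(\chi_L^2\le L/10)\le e^{-L/2}$. This gives (12) and proves part (b).

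### B.3. Too many clusters

Suppose first that the lower bound on $\bar\mu$ holds, and take $L=\lceil\eta T\rceil$ with $\eta$ small. Since $\hat w-w=O_P(n^{-1/2})$, the event

$$\mathcal A_n=\Big\{\sum_{L<l\le2L}Y_l^2\ge c\eta^{-2\beta}T\Big\}$$

has high probability, with $c$ independent of $\eta$. If $\sigma<1/(Mm_n)$ and $M$ is large, the variances under $\mathbb M$ on this block are at most 2. The conditional probability of $\mathcal A_n$ is then at most $\exp(-c'\eta^{-2\beta}T)$. Choosing $\eta$ small and then $M$ large gives (12).

Now let $\beta=s+\frac14$, so that $T=m_n^2$ and $n=m_n^{3+4s}$. Take $L=\lceil\eta m_n\rceil$. Call component $j$ *short* if

$$\sum_{L<l\le2L}\gamma_{jl}^2\le c_0L^{-2s}.$$

Given $(z,\tau)$, these events are independent under $\mathbb M$. For a small $c_0$ not depending on $\eta$, each has probability at most $e^{-L}$.

Components with $\hat p_j>4\sigma$ have total frequency at most $\frac14$. For the others put $x=L/(8\sigma)$, so that $x\hat p_j\le L/2$ and

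$$E\exp(x\hat p_j\mathbb 1_{j\text{ short}})\le\exp(x\hat p_je^{-L/2}).$$

By Chernoff's bound, for large $n$ the short components have total frequency at least $\frac12$ with conditional probability at most $e^{-x/8}$. If $\sigma<1/(Mm_n)$, this is at most $\exp(-\eta MT/64)$.

Suppose instead that their total frequency is below $\frac12$. Given $(\theta,z)$, the statistic

$$U_n=\sum_i\sum_{L<l\le2L}X_{il}^2$$

is non-central $\chi^2$ with $nL$ degrees of freedom and non-centrality at least $\omega=c_0nL^{-2s}/2$. Let $\mathcal A_n=\{U_n\le nL+\omega/2\}$. The Laplace transform of $U_n$ bounds the conditional probability of $\mathcal A_n$ by

$$\exp\Big\{-\frac{\omega^2}{16(nL+2\omega)}\Big\}\le\exp(-c\eta^{-1-4s}T).$$

Under $P_0$, given the labels, the non-centrality is $O(nL^{-2s-1/2})=o(\omega)$ and the variance is $O(nL)=o(\omega^2)$. Hence $P_0(\mathcal A_n)\to1$. Choosing $\eta$ small and then $M$ large gives (12) and completes part (c). ∎

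## Appendix C: Proof of theorem 3

Here $T=N$ and $\varepsilon=N^{-s}$. The repulsive prior is bounded by a constant multiple of the original prior, so the upper bounds (5) and (7) remain valid.

*Part (a).* Since $\nu<2/s$, we can take $d_n=N^{-x}$ with $s/2<x<\min(s,1/\nu)$. Then

$$d_n^2=o(\varepsilon),\qquad\varepsilon=o(d_n),\qquad d_n^{-\nu}=o(N).$$

In Section A.3 choose the $o_j$ distinct within each $I_a^*$. Restrict the $k-m$ unused curves to fixed small balls that are separated from each other and from the $\mu_a$. This costs a constant factor in prior probability. On the resulting set $\Delta\ge cd_n$, so the repulsive factor is $e^{-o(N)}$. The lower bound is therefore unchanged, and so are the conclusions of theorem 1.

*Part (b).* Use the same construction with $m=k_0$ and $d_n=0$. Now $\Delta$ is bounded below, so $D_n\ge e^{-C_1N}$ with high probability. By (7), $p(a)\to w_a$ under the posterior. Put $\Delta_n=(2C_1N)^{-1/\nu}$. The event $\{\Delta\le\Delta_n\}$ has prior mass $O(e^{-2C_1N})$, so its posterior probability tends to 0.

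Next we show that, for some $M_1$,

$$E_0\Pi(\|f_\theta-f_0\|_1>M_1\varepsilon\mid X^n)\to0. \tag{13}$$

Chernoff's bound shows that, for large $A$, all $k$ curves satisfy

$$\sum_{l\le N}\gamma_l^2/\lambda_l+n\sum_{l>N}\gamma_l^2\le AN,$$

except on a set of prior mass $e^{-2C_1N}$. By a volume comparison, the curves satisfying this inequality can be covered by $\prod_{l\le N}(Ct_l^{1/2})\le e^{CN}$ balls of radius $C\sqrt A\,\varepsilon$. Since $\|g_\gamma-g_{\gamma'}\|_1\le\|\gamma-\gamma'\|$, the corresponding mixtures can be covered by $e^{CN}$ balls in $L_1$ with radii of the same order.

For each ball that contains a density at distance more than $M_1\varepsilon$ from $f_0$, use the empirical frequency of $\{f>f_0\}$ as a test, where $f$ is the centre. For large $M_1$, Hoeffding's inequality bounds both errors by $\exp(-cM_1^2N)$. A union bound and lemma 1(a) give (13).

Finally, we use an inequality of the type introduced by Chen (1995):

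$$\sum_jp_j\min\big(1,\min_a\|\gamma_j-\mu_a\|^2\big)\le C\|f_\theta-f_0\|_1. \tag{14}$$

To prove it in $\ell^2$, put

$$\Psi(\gamma)=\prod_a[1-\exp\{-\|\gamma-\mu_a\|^2/(4k_0)\}].$$

This function vanishes at each $\mu_a$ and is at least $c\min(1,\min_a\|\gamma-\mu_a\|^2)$. It is a fixed linear combination of functions $\exp(-x\|\gamma-\mu\|^2/2)$, with $0\le x\le\frac12$ and $\mu$ in the span of the $\mu_a$.

Let $P'$ project on the span of all fitted and true curves, which has dimension $d'\le k+k_0$. For $\gamma$ in that span and $y=x/(1-x)\le1$, the function $\exp(-x\|\gamma-\mu\|^2/2)$ is the expectation under $g_\gamma$ of

$$(1+y)^{d'/2}\exp(-y\|P'X-\mu\|^2/2).$$

Hence $\sum_jp_j\Psi(\gamma_j)$ is the integral against $f_\theta-f_0$ of a function bounded independently of $\theta$. This proves (14).

When $\Delta>\Delta_n$, at most $k_0$ fitted curves lie within $\Delta_n/2$ of a true curve. By (13) and (14), with posterior probability tending to 1 the others have total weight at most $C\varepsilon/\Delta_n^2=O(N^{-s+2/\nu})$. ∎
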